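# List Learning with Correlated Attribute Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheraghchi, Grigorescu, Juba, Wimmer and Xie (AISTATS 2021) asked which families of Boolean functions are list learnable under unknown attribute noise that need not be a product distribution. We answer this for every class of $k$-juntas, with $k$ fixed and no assumption on the example distribution. For invertible noise and small error, the optimal list size is determined up to a polynomial by the correlation in the noise and by a combinatorial dimension of the class. This dimension is the size of the largest sunflower of concepts that each contain an XOR between core and petal. A scale-sensitive version covers non-invertible noise.

On the positive side, sparse threshold functions are list learnable in time $O(n\log n)$ under weakly correlated invertible noise. On the negative side, conjunctions and disjunctions are the only functions that remain list learnable at every noise rate below $1/2$. We also identify the exact error at which lists become unbounded. For $k$-juntas at noise rate $\nu$ it is $\lfloor k^2/4\rfloor\nu^2+O(k^3\nu^3)$, whereas a single hypothesis cannot beat $k\nu/2$.

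## 1 Introduction

In the attribute-noise model of Shackelford and Volper [SV88], a learner receives correct labels attached to corrupted examples, and its hypothesis is judged on clean examples. Sloan [Slo88] and Goldman and Sloan [GS95] showed that accurate learning is impossible when the attributes have different unknown noise rates, because incompatible explanations can produce identical data. Cheraghchi et al. [CGJWX21] therefore allowed the learner to return a short list of hypotheses. They list learned sparse conjunctions when the clean attributes are pairwise independent, and proved exponential lower bounds for long parities, majorities and conjunctions.

All of their results concern noise that flips attributes independently. Recording errors are often correlated, for instance when several measurements share an instrument. The last and most general question of [CGJWX21] asks which families are list learnable under such noise. The same paper points out that the model lacks a parameter playing the role of the VC dimension. We supply such a parameter for arbitrary classes of sparse concepts under correlated noise.

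### 1.1 The model: list learning with general attribute noise

An *instance* $(D,c,R)$ consists of a concept $c\in\mathcal C$ and unknown distributions $D,R$ on $\{0,1\}^n$. The learner sees samples $(\tilde x,y)=(x\oplus\rho,\,c(x))$, where $x\sim D$ and $\rho\sim R$ are independent. The error of a hypothesis $h$ is $\Pr_D[h(x)\ne c(x)]$.

Let $S(c)$ be the set of attributes on which $c$ depends. Throughout, $\mathcal C$ is a nonempty class of *$k$-juntas*, meaning that $|S(c)|\le k$. If $f$ depends on all of its $k$ variables, $\mathcal C_n(f)$ is the class obtained by applying $f$ to any $k$ distinct attributes.

**Definition 1.** The noise $R$ has *rate* at most $\nu$ if $\Pr[\rho_i=1]\le\nu$ for all $i$. It is *$\theta$-invertible* if $|\mathbb E(-1)^{\sum_{i\in B}\rho_i}|\ge\theta$ whenever $|B|\le k$. Its *correlation* $\kappa_s(R)$ is the least $\kappa$ such that
$$\operatorname{Var}\Big(\sum_{j=1}^m g_j(\rho_{B_j})\Big)\le\kappa m$$
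for all disjoint nonempty sets $B_1,\dots,B_m$ of size at most $s$ and all functions $g_j$ with values in $[-1,1]$.

Every noise distribution has $\kappa_s\le n$. Noise that is $2s$-wise independent has $\kappa_s\le1$, and noise made of independent blocks of size at most $b$ has $\kappa_s\le sb$.

Invertibility says that no short parity is erased. Product noise of rate $\nu<1/2$ is $(1-2\nu)^k$-invertible, and any noise of rate $\nu<1/(2k)$ is $(1-2k\nu)$-invertible. Taking $\theta=0$ imposes no condition.

**Definition 2.** Fix $0<\nu<1/2$, $0\le\theta<1$ and $\kappa\ge k^2$. Consider all instances whose noise has rate at most $\nu$, is $\theta$-invertible, and has $\kappa_k\le\kappa$. Then $L_\epsilon(\mathcal C)$ is the least $\ell$ for which some learner outputs at most $\ell$ hypotheses and, on each such instance, includes one of error at most $\epsilon$ with probability at least $2/3$.

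Hypotheses may be arbitrary Boolean functions. The notation $\lesssim$ hides factors that depend on $k,\nu,\theta$ and the accuracy parameters, but never on $n$, $\kappa$ or $\mathcal C$.

### 1.2 Our results

A *sunflower* of size $d$ in $\mathcal C$ consists of a *core* $K\subseteq[n]$ and concepts $c_1,\dots,c_d$ with $K\subsetneq S(c_j)$ whose *petals* $S(c_j)\setminus K$ are pairwise disjoint. A concept $c$ has an *XOR across $K$* if there are assignments $u,u'$ to the core and $p,p'$ to the petal with
$$c(u,p)=c(u',p')\ne c(u,p')=c(u',p).$$
Let $\operatorname{xdim}(\mathcal C)$ be the largest size of a sunflower in which every concept has an XOR across the core. For example, $\{x_1\oplus x_j\}_{j>1}$ has dimension $n-1$, while $\{x_{2j-1}\oplus x_{2j}\}_j$ has dimension $1$.

**Theorem 3 (Invertible noise).** Let $\theta>0$. For every class $\mathcal C$ of $k$-juntas and all $0<\epsilon\le\epsilon_0(k,\nu,\theta)$,
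$$\operatorname{xdim}(\mathcal C)+\min(\kappa,|\mathcal C|)^{1/(2k)}\ \lesssim\ L_\epsilon(\mathcal C)\ \lesssim\ \big(\operatorname{xdim}(\mathcal C)+\min(\kappa,|\mathcal C|)\big)^k .$$
The upper bound holds for every $\epsilon>0$.

Thus, at bounded correlation, bounded lists suffice for every accuracy exactly when $\operatorname{xdim}$ is bounded. The factor $n^k$ in the trivial list then becomes $\kappa^k$. Theorem 13 shows that this exponent is optimal as $\epsilon\to0$.

To treat all noise and all error levels, we use a quantity defined on the relevant attributes alone.

**Definition 4.** Let $K\subsetneq S(c)$ and $P=S(c)\setminus K$. A *mask* for $(c,K)$ is a pair $(D,R)$ of distributions on $\{0,1\}^{S(c)}$ under which $\tilde x_P$ is independent of $(\tilde x_K,y)$. Its *loss* is the least error of a function of the clean core:
$$\operatorname{loss}(D)=\sum_u\min_{b\in\{0,1\}}\Pr_D[x_K=u,\ y=b].$$
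Let $\mu_\nu(c,K)$ be the largest loss of a mask of rate at most $\nu$. Let $\operatorname{mdim}_\epsilon(\mathcal C)$ be the largest size of a sunflower whose concepts all have $\mu_\nu(c_j,K)>\epsilon$.

In a mask of positive loss, the petal is needed to predict the label but looks irrelevant in the data.

**Theorem 5 (Arbitrary noise).** Let $\theta=0$ and $0<\eta\le\epsilon$. For every class $\mathcal C$ of $k$-juntas,
$$\operatorname{mdim}_{\epsilon+\eta}(\mathcal C)\ \lesssim\ L_\epsilon(\mathcal C)\ \lesssim\ \big(\operatorname{mdim}_{\epsilon-\eta}(\mathcal C)+\min(\kappa,|\mathcal C|)\big)^k .$$
If $\epsilon\le\nu/400$, then also $L_\epsilon(\mathcal C)\gtrsim\min(\kappa,|\mathcal C|)^{1/(2k)}$.

This gives an exact analogue of the list-decoding radius. Put $\operatorname{rad}_\nu(f)=\max_{K\subsetneq[k]}\mu_\nu(f,K)$. For $\epsilon>\operatorname{rad}_\nu(f)$, the class $\mathcal C_n(f)$ has lists of size $\lesssim\kappa^k$. For $\epsilon<\operatorname{rad}_\nu(f)$, it needs lists of size $\gtrsim n$.

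Call $f$ *completely monotone* if it has no XOR across any set of its variables. This class comes from switching theory and contains all threshold functions [Mur71].

**Theorem 6 (The radius).** Let $f$ depend on $k\ge2$ variables.

1. If $f$ is a conjunction or disjunction of literals, then $\operatorname{rad}_\nu(f)=0$ for all $\nu<1/2$. Otherwise $\operatorname{rad}_\nu(f)\ge2^{-k-1}$ for $\nu\ge\frac12-\frac1{2k}$.
2. If $f$ is completely monotone, then $\operatorname{rad}_\nu(f)=0$ for $\nu<\frac1{2k}$. Otherwise $\operatorname{rad}_\nu(f)\ge\nu^2$ for all $\nu\le1/4$.
3. Put $w=\lfloor k^2/4\rfloor\nu^2$. Then $\operatorname{rad}_\nu(f)\le w+O(k^3\nu^3)$, with an absolute constant. Parity attains this bound: for $\nu\le\frac1{2k}$,
$$\operatorname{rad}_\nu(\mathrm{PARITY}_k)=\frac12\left(1-\sqrt{\frac{1-2k\nu}{1-2k\nu+4w}}\right).$$

In the same range, a single hypothesis cannot learn $k$-parities to error below $k\nu/2$ (Remark 10). Lists therefore reduce the unavoidable error from first to second order in the noise rate.

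For threshold functions our algorithm is fast, and only correlations between pairs of noise bits matter.

**Theorem 7 (Near-linear time).** Let $\kappa\ge1$ and suppose $\kappa_1(R)\le\kappa$. Under every example distribution, each class below can be learned to any fixed error with $\lesssim\log n$ samples, lists of size $\lesssim\kappa^k$, and time $\lesssim\kappa^k n\log n$:

1. threshold functions of at most $k$ attributes, under $\theta$-invertible noise with $\theta>0$;
2. conjunctions and disjunctions of at most $k$ literals, under noise of rate $\nu<1/2$.

The special case of product noise gives lists of size independent of $n$ for the classes in the first two questions of [CGJWX21].

### 1.3 Further discussion of related work

Decatur and Gennaro [DG95] handle product noise with known rates. Bshouty, Jackson and Tamon [BJT03] allow correlated noise and analyze it through its Fourier coefficients, but they consider uniform examples and a single hypothesis.

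Our lower bounds follow [GS95, CGJWX21] in constructing many instances with one observed distribution. The upper bound controls a greedy selection by an entropy potential, as in correlation rounding [BRS11] and Bresler's algorithm for Ising models [Bre15]. Passing from weak pairwise dependence to near-independence of random tuples is in the spirit of [BC16]. Lemma 21 adapts the cross-relation used in blind channel identification [XLTK95]. Sunflowers have also been used to bound list sizes in coding theory [ABPSS24].

### 1.4 Highlights of techniques

**The lower bounds.** A masked petal can be hidden among independent decoys with the same marginal distribution. The data then carry no information about which petal is relevant. Under strongly correlated noise, even a single relevant attribute can be hidden among near-copies of itself.

**The upper bounds.** We keep a guessed core $K$ and a set $T$ of helper attributes. If many disjoint sets carry further information about $(\tilde x_K,y)$, we add a random one to $T$. The random choice keeps the noise on $T$ nearly independent of the noise on the unknown relevant attributes. If there are few such sets, we can afford to guess whether they contain a relevant attribute. If they contain none, conditioning on the helpers leaves an approximate mask, whose loss we can bound. For invertible noise, commutativity of convolution forces every mask of positive loss to contain an XOR.

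### 1.5 Open problems

Our hidden constants are large, and one comes from compactness. In its more restricted setting, the algorithm of [CGJWX21] has a much better dependence on $k$ and $\epsilon$.

**Question 1.** Can the constants in Theorem 7 be made singly exponential in a polynomial of $k$?

**Question 2.** Does parity have exactly the largest radius among $k$-juntas? We prove this only up to the cubic term.

Theorem 13 with $b=2$ shows that sparsity is necessary for classes closed under renaming attributes, when $n\ge 2k$. We do not characterize classes that are neither sparse nor closed in this way.

## 2 Lower Bounds

We use one counting principle throughout. Suppose $d$ instances have the same observed distribution, and no hypothesis has error at most $\epsilon$ on more than $t$ of them. The learner's output has the same law on all of them and must serve at least $2d/3$ in expectation. Its list size is therefore at least $2d/(3t)$, even if it knows the observed distribution exactly.

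Attributes not mentioned in a construction are zero and noiseless.

### 2.1 Sunflower lower bound

**Theorem 8.** For $\theta=0$, we have $L_\epsilon(\mathcal C)\gtrsim\operatorname{mdim}_{\epsilon+\eta}(\mathcal C)$.

*Proof.* Take a sunflower witnessing the dimension, and order its core and each petal. At the cost of a factor $2^{2^k+1}$ in its size, we may assume that its $d$ concepts are $c_j(x)=f(x_K,x_{P_j})$ for one function $f$. Let $(D,R)$ be a mask for $f$ of rate at most $\nu$ and loss greater than $\epsilon+\eta$. Write $D_P,R_P$ for its petal marginals.

In instance $j$ the target is $c_j$. The attributes in $K\cup P_j$ are drawn from $D$ and corrupted by $R$. Each other petal is independently drawn from $D_P$ and corrupted by $R_P$. The noise has independent blocks of size at most $k$, so $\kappa_k\le k^2$. By the mask property, all $d$ noisy petals are i.i.d. and independent of $(\tilde x_K,y)$. The observed distribution therefore does not depend on $j$.

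Put $q_{u,b}(p)=\Pr_D[x_K=u,y=b\mid x_P=p]$. Under $D_P$, let $\bar q_{u,b}$ be its mean, which also bounds its variance. In every instance the clean petals $\mathbf p=(p_1,\dots,p_d)$ are i.i.d. with law $D_P$.

Suppose $h$ has error at most $\epsilon$ on each instance in a set $J$. Averaging over $J$ gives
$$\begin{aligned}\epsilon&\ge\mathbb E_{\mathbf p}\sum_{u,b}\mathbf 1[h(u,\mathbf p)\ne b]\cdot\frac1{|J|}\sum_{j\in J}q_{u,b}(p_j)\\&\ge\operatorname{loss}(D)-\sum_{u,b}\sqrt{\bar q_{u,b}/|J|}\ \ge\ \epsilon+\eta-\sqrt{2^k/|J|}.\end{aligned}$$
The second step replaces each average by its mean. The last uses that there are at most $2^k$ pairs $(u,b)$. Hence $|J|\le2^k/\eta^2$, and the counting principle applies. ∎

### 2.2 Masks for parities and other functions

**Lemma 9.** The formula for parity in Theorem 6 holds. Moreover, if $c$ has an XOR across $K$ and $\nu\le1/4$, then $\mu_\nu(c,K)\ge\nu^2$.

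*Proof.* Let $\sigma_K,\sigma_P,\pi_K,\pi_P\in\{\pm1\}$ be the parities of $x_K,x_P,\rho_K,\rho_P$, and write the label as $y=\sigma_K\sigma_P$. Put $a=\Pr[\pi_K=-1]\le|K|\nu$, $b=\Pr[\pi_P=-1]\le|P|\nu$, and $t=\mathbb E\sigma_P$.

The sign $\sigma_P\pi_P$ is a function of $\tilde x_P$. The sign $\sigma_P\pi_K=y\sigma_K\pi_K$ is a function of $(\tilde x_K,y)$. These two signs are independent exactly when
$$\mathbb E[\pi_K\pi_P]=t^2(1-2a)(1-2b).\tag{1}$$
The left side is at least $1-2a-2b$, and one of $\pm\sigma_K$ predicts $y$ with error $(1-|t|)/2$. So every mask has loss at most
$$\Phi(a,b)=\frac12\left(1-\sqrt{1-\frac{4ab}{(1-2a)(1-2b)}}\right),$$
which increases in both arguments.

To attain this bound, take $a=|K|\nu$ and $b=|P|\nu$ with $K\neq\emptyset$. Let the noise flip one uniformly chosen attribute with probability $k\nu$, and nothing otherwise. Then $\mathbb E[\pi_K\pi_P]=1-2a-2b$. Draw $y$ uniformly, and independently draw $\sigma_P$ with the mean $t\ge0$ that solves (1). Draw $x_K$ and $x_P$ uniformly subject to their parities.

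The two signs above are now independent of each other, and jointly independent of $y$. Given the signs and $y$, the noisy strings are independent and uniform in their parity classes. This is a mask of loss $\Phi(a,b)$. A balanced partition maximizes this value and gives the stated formula.

For $k=2$ the loss is $\Phi(\nu,\nu)\ge\nu^2$. Given an XOR on $\{u,u'\}\times\{p,p'\}$, place the two-bit mask on these four points. Its two flips become the additions of $u\oplus u'$ and of $p\oplus p'$. This preserves the rate bound, the independence and the loss. ∎

**Remark 10.** The twin construction of [GS95, CGJWX21] bounds the error of a single hypothesis. Let $R$ be the single-flip noise above, and let $S,S'$ be disjoint $k$-tuples. Draw $x_S$ uniformly and put $x_{S'}=x_S\oplus e$ with $e\sim R$. Label by the parity of $x_S$, and corrupt $S$ by $R$. Both the clean example distribution and the observed distribution are invariant under swapping $S$ and $S'$. The two parities disagree with probability $k\nu$, so no hypothesis has error below $k\nu/2$ for both.

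**Lemma 11.** Suppose $f$ depends on $k$ variables and is neither a conjunction nor a disjunction of literals. Then $\operatorname{rad}_\nu(f)\ge2^{-k-1}$ for $\nu\ge\frac12-\frac1{2k}$.

*Proof.* Suppose every variable had a value that forces $f$ to be constant. Any two such half-cubes intersect, so the forced constants would agree. Then $f$ would differ from that constant at only one point, contrary to assumption. Hence for some $i$ all four sets $\{x:x_i=v,\ f(x)=b\}$ are nonempty.

Let $D$ spread mass $1/4$ uniformly on each of these sets. Let $R$ have density $1+\frac1k\sum_j(-1)^{\rho_j}$ relative to the uniform distribution. Its rate is $\frac12-\frac1{2k}$, and its Fourier coefficients of degree at least two vanish. Given $y$, the noisy example therefore has density
$$1+\frac1k\sum_j\mathbb E[(-1)^{x_j}\mid y]\,(-1)^{\tilde x_j}.$$
The term $j=i$ is zero, so this is a mask with petal $\{i\}$. Every point has mass at least $2^{-k-1}$, and $f$ changes value along some edge in direction $i$. This bounds the loss from below. ∎

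**Remark 12.** The rate $\frac1{2k}$ in Theorem 6(2) is asymptotically tight up to a factor of two. Split the $k=2m+1$ variables of majority into sets $A,B$ of size $m$ and a petal $\{i\}$, and let $y$ be uniform.

- If $y=1$, take $x_A=1^m$ and $x_B$ uniform. Set $x_i=1$ exactly when $x_B$ has even weight.
- If $y=0$, take $x_B=0^m$ and $x_A$ uniform. Set $x_i=0$ exactly when $x_A$ has an even number of zeros.

Independently in each of $A$ and $B$, the noise flips one random bit with probability $1/2$. This erases the parity that determines $x_i$. The result is a mask of rate $1/(k-1)$ in which the core value $(1^m,0^m)$ carries both labels.

### 2.3 Correlation lower bound

In this subsection logarithms are binary, and $H(\delta)$ is the binary entropy.

**Theorem 13.** Let $f$ depend on $k\ge1$ variables. Let $b\ge2$, $n\ge kb$, $0<\alpha,\delta\le1/2$ and $\epsilon\le\alpha\delta/4$. Under noise of rate at most $\alpha$ made of independent blocks of size at most $b$, learning $\mathcal C_n(f)$ to error $\epsilon$ requires lists of size at least
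$$\tfrac23\,b^{(1-\alpha-\delta-H(\delta))k}.$$

*Proof.* Use $k$ blocks of $b$ attributes. For $z\in[b]^k$, the target $c_z$ applies $f$ to the attributes in position $z_j$ of block $j$, for $j=1,\dots,k$. Let $U_i^v$ be uniform on the $b$-bit strings whose $i$th bit is $v$. For each $j$, fix an input $a^j$ at which $f$ is sensitive to variable $j$.

To draw a clean example, choose $J\in[k]$ uniformly. Let $u$ be $a^J$ with its $J$th bit replaced by a uniform bit. Fill block $j$ with copies of $u_j$. Choose $W\subseteq[k]$ by including each index independently with probability $\alpha$. Add an independent draw from $U^0_{z_j}$ to each block $j\in W$. The label is $f(u)$.

The noise independently adds a draw from $U^1_{z_j}$ to block $j$ with probability $\beta=\alpha/(1+\alpha)$. Since $\alpha(1-\beta)=\beta$, the sum of the two perturbations of a block is a mixture of the zero string, $U^0_{z_j}$ and $U^1_{z_j}$ with weights $1-2\beta,\beta,\beta$. This mixture does not depend on $z_j$. All instances thus have the same observed distribution.

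Suppose $h$ has error at most $\epsilon$ for all $z\in\Gamma$, and draw $z$ uniformly from $\Gamma$. Condition on $J=j\in W$, on $W$, on $z_{W\setminus j}$, and on the other clean blocks. Those blocks depend on $z$ only through $z_{W\setminus j}$. So the conditional law $\pi$ of $z_j$ is its law given $z_{W\setminus j}$.

Block $j$ is now uniform and independent of $z$. The label is its $z_j$th bit, up to a fixed negation. By Parseval's identity and Cauchy–Schwarz, the conditional error of $h$ is at least
$$\tfrac12(1-\|\pi\|_2)\ge\tfrac14\big(1-\max_i\pi_i\big).$$
Since $\Pr[J\in W]=\alpha$, one can guess $z_j$ from $z_{W\setminus j}$ with error at most $4\epsilon/\alpha\le\delta$, on average over $j$ and $W$. Subadditivity of entropy and Fano's inequality give
$$\log|\Gamma|\le\mathbb E_W\Big[H(z_W)+\sum_jH(z_j\mid z_{W\setminus j})\Big]\le k\big(\alpha\log b+\delta\log b+H(\delta)\big).$$
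As $\log b\ge1$, the counting principle completes the proof. ∎

**Corollary 14.** For $\theta=0$ and $\epsilon\le\nu/400$, every class satisfies $L_\epsilon(\mathcal C)\gtrsim\min(\kappa,|\mathcal C|)^{1/(2k)}$.

*Proof.* We may assume that $\kappa$ and $|\mathcal C|$ are large in terms of $k$. The sunflower lemma [ER60] says that among more than $j!(d-1)^j$ distinct sets of size $j$, some $d$ have all their pairwise intersections equal. Each set equals $S(c)$ for at most $2^{2^k}$ concepts. By pigeonholing, $\mathcal C$ contains a sunflower of $d\gtrsim|\mathcal C|^{1/k}$ concepts $f(x_K,x_{P_j})$ with a common $f$.

Fix the core and all but one variable in each petal so that $f$ is sensitive to the remaining variable. The concepts become $d$ literals of the same sign. Apply Theorem 13 to this one-variable function, with $b=\min(d,\lfloor\kappa/k\rfloor)$, $\alpha=\nu/5$ and $\delta=1/20$. The noise has $\kappa_k\le kb\le\kappa$, and the exponent exceeds $1/2$. ∎

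## 3 Upper Bounds

### 3.1 Definitions and some basic facts

Let $\operatorname{dep}(U;V)$ be the total variation distance between the law of $(U,V)$ and the product of its marginals. Let $\operatorname{dep}(U;V\mid W)$ be the average of this distance over the conditional laws given $W$. By Pinsker's inequality it is at most $\sqrt{I(U;V\mid W)}$, with information measured in nats.

**Claim 15.** Changing the law of $(U,V,W)$ by $\xi$ in total variation changes $\operatorname{dep}(U;V\mid W)$ by at most $4\xi$.

*Proof.* Let $m^w(u,v)=\Pr[U=u,V=v,W=w]$. The quantity equals
$$\tfrac12\sum_w\big\|m^w-m^w_U\otimes m^w_V/\|m^w\|_1\big\|_1 .$$
On nonnegative measures, the derivative of $m\mapsto m_U\otimes m_V/\|m\|_1$ in a direction $e$ has three terms, each of norm at most $\|e\|_1$. This map extends continuously to zero, so it is $3$-Lipschitz. ∎

**Claim 16.** Suppose $\kappa_s(R)\le\kappa$. Let $B_1,\dots,B_N$ be disjoint nonempty sets of size at most $s$, and let $U\subseteq[n]$ be arbitrary. Then
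$$\frac1N\sum_j\operatorname{dep}(\rho_{B_j};\rho_U)\le\frac12\sqrt{\kappa2^{|U|}/N}.$$

*Proof.* For suitable functions $g_{j,a}$ with values $\pm1$,
$$2\operatorname{dep}(\rho_{B_j};\rho_U)=\sum_a\operatorname{Cov}\big(g_{j,a}(\rho_{B_j}),\mathbf 1[\rho_U=a]\big).$$
Sum over $j$ and apply Cauchy–Schwarz for each $a$. The total is at most $\sum_a\sqrt{\kappa N\Pr[\rho_U=a]}\le\sqrt{\kappa N2^{|U|}}$. ∎

Fix $1\le s\le k$. Call noise *admissible* if it has rate at most $\nu$ and is $\theta$-invertible. For $(c,K)$ with petal $P$, put
$$\Delta(D,R)=\sum_{B\subseteq P,\ 1\le|B|\le s}\operatorname{dep}\big(\tilde x_B;(\tilde x_K,y)\big).$$
An *$s$-mask* is a pair with $\Delta=0$, so $k$-masks are the masks of Definition 4. Let $\mu^s(c,K)$ be the largest loss of an $s$-mask with admissible noise.

**Claim 17.** For each $\eta>0$ there is $\Lambda=\Lambda(k,\nu,\theta,\eta)\ge1$ such that, for all $c,K,D$ and all admissible $R$,
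$$\operatorname{loss}(D)\le\mu^s(c,K)+\eta/2+\Lambda\,\Delta(D,R).$$

*Proof.* The admissible pairs with loss at least $\mu^s(c,K)+\eta/2$ form a compact set. On this set $\Delta$ is continuous and positive, so it is bounded away from zero. Up to renaming attributes, there are finitely many choices of $(c,K,s)$. Take $1/\Lambda\le 1$ to be a common lower bound. ∎

### 3.2 Main theorem on learning under bounded correlation

**Theorem 18.** Let $\epsilon\ge0$, $\eta>0$ and $\kappa\ge1$. Let $d$ be the largest size of a sunflower in $\mathcal C$ whose concepts all have $\mu^s(c,K)>\epsilon$. There is a learner that achieves error $\epsilon+\eta$ with probability at least $2/3$ on every instance with admissible noise and $\kappa_s(R)\le\kappa$.

It uses $\lesssim\log n$ samples and outputs $\lesssim(\kappa+d)^k$ hypotheses. Its running time is $\lesssim(\kappa+d)^k(n^s\log n+|\mathcal C|)$, and the term $|\mathcal C|$ can be omitted if $d=0$.

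Set
$$\zeta=\frac{\eta}{18\cdot2^k\Lambda},\qquad r=\Big\lceil\frac{k+1}{\zeta^2}\Big\rceil,\qquad N=\Big\lceil\kappa\,2^{k(r+1)}\Big(\frac{6(k+1)r}{\zeta}\Big)^2\Big\rceil .$$
Call a sample *good* if, for every set $U$ of at most $k(r+1)$ attributes, the empirical law of $(\tilde x_U,y)$ is within $\zeta$ of the true law in total variation. By Hoeffding's inequality and a union bound, $\lesssim\log n$ examples give a good sample with probability at least $5/6$.

The learner draws one such sample and runs Explore$(\emptyset)$. Below, $\hat I$ denotes mutual information under the empirical distribution.

> **Algorithm Explore$(K)$**
>
> 1. Set $T=\emptyset$.
> 2. Call $B\subseteq[n]\setminus K$ *informative* if $1\le|B|\le s$ and $\hat I(\tilde x_B;(\tilde x_K,y)\mid\tilde x_T)>\zeta^2$. Greedily build a maximal family $\mathcal B$ of disjoint informative sets.
> 3. If $|\mathcal B|\ge N$, choose $B\in\mathcal B$ uniformly, replace $T$ by $T\cup B$, and return to Step 2.
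> 4. Output every Boolean function of $x_{K\cup T}$.
> 5. Greedily build a maximal sunflower with core $K$ among the concepts $c'$ with $K\subsetneq S(c')$ and $\mu^s(c',K)>\epsilon$. Let $V$ be the union of its petals and the members of $\mathcal B$.
> 6. If $|K|<k$, call Explore$(K\cup\{i\})$ for every $i\in V$.

### 3.3 Proof of the theorem

#### 3.3.1 Bounding the size of the list

Each enlargement of $T$ lowers the empirical entropy of $(\tilde x_K,y)$ given $\tilde x_T$ by more than $\zeta^2$. This entropy starts below $k+1$. A call therefore makes at most $r$ enlargements and has $|T|\le kr$. It outputs at most $2^{2^{k(r+1)}}$ functions.

Also $|V|\le k(N+d)$, so the number of calls is at most $(1+k(N+d))^k\lesssim(\kappa+d)^k$. Each call scans the sets of size at most $s$ at most $r+1$ times. It scans $\mathcal C$ once, or not at all if $d=0$. This proves the bounds on list size and time.

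#### 3.3.2 The helper attributes have nearly independent noise

Fix an instance and a good sample, and put $S=S(c)$. Follow one path through the recursion. From a call with $K\subseteq S$, move to $K\cup\{i\}$ for the least $i\in V\cap S$, if there is one. The path contains at most $k+1$ calls. Its *final call* has $K\subseteq S$ and $V\cap S=\emptyset$.

**Lemma 19.** With probability at least $5/6$, the final call ends with $\operatorname{dep}(\rho_S;\rho_T)\le\zeta$.

*Proof.* For any set $B$,
$$\operatorname{dep}(\rho_S;\rho_{T\cup B})\le\operatorname{dep}(\rho_S;\rho_T)+2\operatorname{dep}(\rho_B;\rho_{S\cup T}).$$
To see this, start from the joint law of $(\rho_S,\rho_T,\rho_B)$. Make $\rho_B$ independent of the other two, then make $\rho_S$ independent of $\rho_T$, and finally restore the joint law of $(\rho_T,\rho_B)$. The first and third changes each cost at most $\operatorname{dep}(\rho_B;\rho_{S\cup T})$.

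By Claim 16, each random choice in Step 3 raises $\operatorname{dep}(\rho_S;\rho_T)$ by at most $\sqrt{\kappa2^{k(r+1)}/N}$ in conditional expectation. Its expected value at the end of a call is thus at most $\zeta/(6(k+1))$, whatever happened in earlier calls. Sum over the path and apply Markov's inequality. ∎

#### 3.3.3 Accuracy on clean examples

**Lemma 20.** If the final call ends with $\operatorname{dep}(\rho_S;\rho_T)\le\zeta$, then it outputs a hypothesis of error at most $\epsilon+\eta$.

*Proof.* If $K=S$, it outputs $c$. Otherwise the petal $P=S\setminus K$ avoids $V$. By maximality in Step 5, $\mu^s(c,K)\le\epsilon$. By maximality in Step 2, no subset of $P$ is informative.

Let $\rho'$ be an independent copy of the noise, and put $t=x_T\oplus\rho'_T$. The law of $(\tilde x_S,y,t)$ is within $\zeta$ of the law of $(\tilde x_S,y,\tilde x_T)$. It is therefore within $2\zeta$ of the corresponding empirical law. Pinsker's inequality and Claim 15 give
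$$\operatorname{dep}\big(\tilde x_B;(\tilde x_K,y)\mid t\big)\le9\zeta\qquad\text{for all }B\subseteq P\text{ with }1\le|B|\le s.$$

Let $D_t$ be the law of $x_S$ given $t$. Given $t$, the noise $\rho_S$ is still independent of $x_S$ and still has its admissible law $R_S$. Hence $\mathbb E_t\Delta(D_t,R_S)\le9\cdot2^k\zeta$, and Claim 17 yields
$$\mathbb E_t\operatorname{loss}(D_t)\le\epsilon+\eta/2+9\cdot2^k\Lambda\zeta=\epsilon+\eta .$$

So some function of $(x_K,\,x_T\oplus\rho'_T)$ predicts $c(x)$ with error at most $\epsilon+\eta$. Since $\rho'$ is independent of $x$, it can be fixed without increasing the error. The resulting function of $x_{K\cup T}$ is output in Step 4. ∎

The sample fails to be good with probability at most $1/6$, and the event of Lemma 19 fails with probability at most $1/6$. This proves Theorem 18.

To obtain a *net* in the sense of [CGJWX21], which serves all consistent instances at once, branch over $N$ members of $\mathcal B$ in Step 3. For each instance, some branch is at least as good as the average in Claim 16 at every step. For fixed parameters, the list remains polynomial in $\kappa+d$.

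### 3.4 Masks with zero loss

Let $x,x'$ be independent draws from $D$. Let $\mathcal E$ be the event that $x_K=x'_K$, $c(x)=1$ and $c(x')=0$. The loss is positive exactly when $\Pr[\mathcal E]>0$.

**Lemma 21.** Suppose the noise is $\theta$-invertible with $\theta>0$. Let $B\subseteq P$, and suppose $\tilde x_B$ is independent of $(\tilde x_K,y)$. Then $\Pr[\mathcal E,\ x_B=p,\ x'_B=p']$ is symmetric in $p$ and $p'$.

*Proof.* Put $D_{b,p}(u)=\Pr[x_K=u,x_B=p,y=b]$ and $\alpha_b(u)=\Pr[\tilde x_K=u,y=b]$. Let $\beta$ be the law of $\tilde x_B$. The noise on $K\cup B$ has no vanishing Fourier coefficient, so it has a signed convolution inverse $G$. Applying $G$ to the observed measure $\alpha_b\otimes\beta$ gives
$$D_{b,p}=G_p*\alpha_b,\qquad\text{where }G_p(u)=\sum_vG(u,v)\,\beta(p\oplus v).$$
The function $G_p$ does not depend on $b$. Every element of the cube is its own inverse, so the probability in question is
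$$\sum_uD_{1,p}(u)D_{0,p'}(u)=(G_p*G_{p'}*\alpha_1*\alpha_0)(0).$$
This is symmetric because convolution is commutative. ∎

**Corollary 22.** Each of the following has loss zero:

1. a mask with $\theta$-invertible noise, $\theta>0$, if $c$ has no XOR across $K$;
2. a $1$-mask with $\theta$-invertible noise, $\theta>0$, if $c$ is a threshold function;
3. a $1$-mask of rate below $1/2$, if $c$ is a conjunction or disjunction of literals.

*Proof.* (1) Suppose $\mathcal E$ occurs with positive probability at $x=(u,p)$ and $x'=(u,p')$. Lemma 21 with $B=P$ gives $u'$ with $c(u',p')=1$ and $c(u',p)=0$. These four points form an XOR.

(2) Let $w_i$ be the weights of $c$. Lemma 21 with $B=\{i\}$ gives $\mathbb E[(x_i-x'_i)\mathbf 1_{\mathcal E}]=0$ for each $i\in P$. But $\sum_{i\in P}w_i(x_i-x'_i)>0$ on $\mathcal E$. Hence $\Pr[\mathcal E]=0$.

(3) After negating variables and possibly the label, $c$ is a monotone conjunction. We may assume that both labels occur. For $i\in P$,
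$$\mathbb E[(-1)^{\tilde x_i}\mid y]=(1-2\Pr[\rho_i=1])\,\mathbb E[(-1)^{x_i}\mid y].$$
The first factor is positive, so $x_i$ is independent of $y$. Since $x_i=1$ on positive examples, $x_i=1$ almost surely. Thus $x_K$ determines $y$. ∎

### 3.5 Putting everything together

*Proof of Theorem 5.* The lower bounds are Theorem 8 and Corollary 14. For the upper bound, output all of $\mathcal C$ if $|\mathcal C|\le\kappa$. Otherwise apply Theorem 18 with $s=k$ and with $\epsilon-\eta$ in place of $\epsilon$. ∎

*Proof of Theorem 3.* For the upper bound, again output $\mathcal C$ if $|\mathcal C|\le\kappa$. Otherwise apply Theorem 18 with $s=k$ and with $(0,\epsilon)$ in place of $(\epsilon,\eta)$. Corollary 22(1) gives $d\le\operatorname{xdim}(\mathcal C)$.

For the lower bound, put $\nu_0=\min\{\nu,\frac14,\frac{1-\theta}{2k}\}$ and $\epsilon_0=\min\{\nu_0^2/2,\ \nu_0/400\}$. All noise of rate at most $\nu_0$ is admissible. Apply Lemma 9, Theorem 8 with $\eta=\nu_0^2/4$, and Corollary 14, all at rate $\nu_0$. ∎

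*Proof of Theorem 7.* Apply Theorem 18 with $s=1$, $\epsilon=0$ and $\eta$ equal to the desired error. Parts 2 and 3 of Corollary 22 give $d=0$. ∎

*Proof of Theorem 6.* Part 1 follows from Corollary 22(3) and Lemma 11. Part 2 follows from Corollary 22(1) and Lemma 9, since all noise of rate below $1/(2k)$ is invertible. Part 3 follows from Lemma 9 and Lemma 23 in the appendix. ∎

## Appendix A. The second-order bound on the radius

**Lemma 23.** Every mask of rate at most $\nu$ has loss at most $|K||P|\nu^2+O(k^3\nu^3)$, with an absolute constant.

*Proof.* Put $q=\Pr[\rho\ne0]\le k\nu$. We may assume that $k\nu$ is below a small absolute constant, since otherwise the claim is trivial. Products below are convolutions, $1$ is the point mass at zero, and unmarked norms are $\ell_1$ norms. Convolutions do not act on the label.

Write $R/(1-q)=1+A+B+C$. Here $A$ is the part that flips only core bits, $B$ flips only petal bits, and $C$ flips both kinds. These measures are nonnegative and have norm $O(q)$.

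Regard $D$ as the law of $((x_K,y),x_P)$, with marginals $m$ and $\sigma$. The mask property says that $RD=\alpha\otimes\beta$, where $\alpha$ and $\beta$ are the noisy marginals. Define
$$\alpha'=\frac{(1+A)^{-1}\alpha}{1-q},\qquad\beta'=(1+B)^{-1}\beta,\qquad F=(1-C)(\alpha'\otimes\beta').$$
Using $1+A+B+C=(1+A)(1+B)+C-AB$ and expanding the inverses gives
$$F=(1-Q+E)D,\qquad Q=(A+C)(B+C)\ge0,\qquad\|E\|=O(q^3).\tag{2}$$

We need two estimates. First, let $C_K$ be the core marginal of $C$. Then $\alpha/(1-q)=(1+A+\|B\|+C_K)m$. So $\alpha'$ is within $O(q^2)$ of the nonnegative measure $(1+\|B\|+C_K)m$, and its negative part has mass $O(q^2)$.

Second, $\beta'$ is the convolution of $\sigma$ with a signed measure within $O(q)$ of $1$. Thus $\|\beta'-\sigma\|_\infty\le\|\sigma\|_\infty/2$. Let $p^*$ maximize $\beta'$ and put $M=\beta'(p^*)$. It follows that $\|\sigma\|_\infty\le2M$ and $|\beta'|\le M$ everywhere.

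We predict the label by $c(x_K,p^*)$. Its error is $m(Z)$, where $Z=\{(u,b):c(u,p^*)\ne b\}$. The measure $D$ vanishes on $Z\times\{p^*\}$, so (2) gives
$$F(Z\times\{p^*\})\le\|E\|\,\|\sigma\|_\infty=O(q^3)M.$$
On the other hand, put $\gamma=(1-C_K)\alpha'$. The definition of $F$ and the two estimates give
$$\begin{aligned}F(Z\times\{p^*\})&=M\gamma(Z)+\sum_{u,v}C(u,v)\,\alpha'(Z\oplus u)\big(M-\beta'(p^*\oplus v)\big)\\&\ge M\gamma(Z)-O(q^3)M.\end{aligned}$$
Therefore $\gamma(Z)\le O(q^3)$.

The total mass of $\beta'$ is $1/(1+\|B\|)$. Evaluating (2) on $Z\times\{0,1\}^P$ now yields
$$m(Z)\le\frac{\gamma(Z)}{1+\|B\|}+\|Q\|+\|E\|\le\|Q\|+O(q^3).$$
Finally,
$$\|Q\|=\frac{\Pr[\rho_K\ne0]\,\Pr[\rho_P\ne0]}{(1-q)^2}\le|K||P|\nu^2\,(1+O(q)).\qquad∎$$
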